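\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[small]{caption}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds for the Price of EFX with Partial Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much utilitarian welfare must be given up to divide goods among $n$ agents in an almost envy-free way, when some goods may stay unallocated.
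For envy-freeness up to any good (EFX), and for the notions EFM and EFXM for mixed divisible and indivisible goods, this \emph{price of fairness} was known up to constant factors: $\Theta(\sqrt n)$ for scaled additive utilities and $\Theta(n)$ for unscaled ones.
For scaled additive utilities, we prove that the prices of EFX and EFXM equal $\sqrt n/2+1\pm O(1/\sqrt n)$.
This determines both the leading coefficient and the constant term.
We also locate the price of EFM in an interval of length $1/4+o(1)$.
For unscaled additive utilities, we prove that all three prices are exactly~$n$.
Our bounds for EFX also hold for monotone subadditive utilities over indivisible goods.
The main tool is an auction that maintains an EFX allocation together with nearly envy-free payments, which serve only as a bookkeeping device.
\end{abstract}

\section{Introduction}

An allocation of goods is \emph{envy-free} if nobody would rather have the bundle of someone else.
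Indivisible goods can make this unattainable, and two relaxations have become standard.
\emph{Envy-freeness up to one good (EF1)} tolerates envy that disappears when a suitable good is deleted from the envied bundle~\citep{LMMS04,Budish11}.
\emph{Envy-freeness up to any good (EFX)} requires the envy to disappear whichever good is deleted~\citep{CKMPSW19,PR20}.
Their counterparts for a mixture of divisible and indivisible goods are \emph{EFM} and \emph{EFXM}, which additionally forbid all envy towards a bundle with a divisible part~\citep{BLLLL21,NS23}.

The efficiency cost of such a requirement is measured by the \emph{price of fairness}: the worst-case ratio between the optimal social welfare and the best welfare of a fair allocation~\citep{BFT11,CKKK12}.
It depends on whether utilities are \emph{scaled}, that is, whether each agent has total value~$1$.
The price of EF1 is $\Theta(\sqrt n)$ for scaled and $\Theta(n)$ for unscaled utilities, even subadditive ones~\citep{BLMS21,BBS20}.
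The scaled upper bound of \citet{BBS20} is about $12\sqrt n$.
For additive utilities, \citet{BLLST22} obtained the same orders of growth for EFX, allowing partial allocations.
In the unscaled case they showed that the price of EF1 is~$n$ and that the price of EFX lies between $n$ and $2n+1$.

Our starting point is the work of \citet{LLLTT24}, which concerns additive utilities and also allows partial allocations.
They completed the list of exact prices for two agents.
For $n$ agents, their Theorems~4.1 and~4.2 show that the prices of EFM and EFXM are $\Theta(\sqrt n)$ in the scaled case and $\Theta(n)$ in the unscaled case, where the upper bound is again $2n+1$.

We remove the unspecified constant factors from both theorems, keeping the same definitions.
Table~\ref{tab:results} compares the bounds, and we point out the following.
\begin{itemize}
\item For scaled additive utilities, the prices of EFX and EFXM are at most
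\[
\rho_n:=\frac{(\sqrt n+1)^2}{2\sqrt n}=\frac{\sqrt n}{2}+1+\frac1{2\sqrt n}
\]
for every $n\ge2$, and at least $\rho_n-O(1/\sqrt n)$.
The \emph{difference} between the two bounds tends to zero.

\item In the same setting, the prices of EF1, EFM, EFX and EFXM are all within an additive $1/2+o(1)$ of one another.
We do not determine the constant terms for EF1 and EFM.

\item For unscaled additive utilities, the prices of EFX, EFM and EFXM are exactly~$n$.
\citet{LLLTT24} proved the case $n=2$.

\item For indivisible goods, our upper bounds need only monotonicity and subadditivity, while all our lower bounds use additive instances.
\end{itemize}

\begin{table}[t]
\centering
\caption{Prices for $n$ Agents with Additive Utilities and Partial Allocations Allowed. The previous bounds are from \citet{BLMS21,BBS20,BLLST22,LLLTT24}.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llllll@{}}
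\toprule
 & Price of \ldots & Previous & Lower bound & Upper bound & \\
\midrule
Scaled & EFX / EFXM & $\Theta(\sqrt n)$ & $\sqrt n/2+1-O(1/\sqrt n)$ & $\rho_n$ & Thm.~\ref{thm:scaled}\\
 & EFM & $\Theta(\sqrt n)$ & $\sqrt n/2+3/4-O(1/\sqrt n)$ & $\rho_n$ & Thm.~\ref{thm:weaker}\\
 & EF1 & $\Theta(\sqrt n)$ & $\sqrt n/2+1/2-O(1/\sqrt n)$ & $\rho_n$ & Thm.~\ref{thm:weaker}\\
\midrule
Unscaled & EFX / EFM / EFXM & $[n,2n+1]$ & $n$ (known) & $n$ & Thm.~\ref{thm:unscaled}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

Preserving EFX by handing out an inclusion-minimal envied set of unallocated goods is an idea of \citet{CKMS21}.
The closest algorithm to ours is that of \citet{BS24}, who obtain half of the optimal Nash welfare for subadditive utilities.
They choose each such set inside a single bundle of an optimal allocation and favor the owner of that bundle.
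We use their restriction in both of our algorithms, and their priority rule in the unscaled case.
In the scaled case we instead pick the recipient by an auction.
Its $\eps$-steps are in the tradition of assignment auctions~\citep{DGS86,Bertsekas88}, and one of its invariants is an approximate form of envy-freeability~\citep{HS19}.
The new ingredient is to maintain this invariant together with EFX, and to use the payments to account for the welfare.

The leading term $\sqrt n/2$ is familiar from purely divisible goods~\citep{BFT11,CKKK12}.
Our lower bounds follow \citet{CKKK12} and \citet{BLMS21} in using about $\sqrt n$ agents with disjoint interests.
We combine this pattern with a device of \citet{CGH19}, in which $n$ agents compete for $n-1$ goods and are thereby kept from using privately valued goods.

Several recent papers treat restricted settings.
\citet{KV25} bound the price of EF1 for ternary utilities, \citet{LNT26} bound the price of EFX when there are at most $n+3$ goods, and \citet{CS26} analyze the welfare of envy-cycle elimination.
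Complete EFX allocations can fail to exist for subadditive utilities~\citep{AMMMSSW26}, so partial allocations cannot be avoided in that class.

\section{Preliminaries}

There are $n\ge2$ agents $N=\{1,\dots,n\}$, a finite set $M$ of indivisible goods, and a finite set $D$ of homogeneous divisible goods.

\paragraph{Utilities}
A \emph{bundle} is a pair $(S,\x)$ with $S\subseteq M$ and $\x\in[0,1]^D$; we write $S$ when $\x=\mathbf 0$.
Utilities are \emph{additive} if $u_i(S,\x)=\sum_{g\in S}u_i(g)+\sum_{d\in D}x_d\,u_i(d)$, with all values nonnegative.
When $D=\emptyset$ we also consider \emph{subadditive} utilities.
By this we always mean that $u_i(\emptyset)=0$ and
\[
u_i(S)\le u_i(S\cup S')\le u_i(S)+u_i(S')\qquad\text{for all }S,S'\subseteq M.
\]
Utilities are \emph{scaled} if $u_i(M\cup D)=1$ for all~$i$.
In the \emph{unscaled} setting no such condition is imposed.

\paragraph{Allocations and Social Welfare}
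An \emph{allocation} $\alloc=(A_1,\dots,A_n)$ consists of bundles $A_i=(M_i,\x_i)$ with disjoint sets $M_i$ and $\sum_i x_{id}\le1$ for all $d\in D$.
Throughout the paper, allocations may be partial.
The unallocated indivisible goods form the \emph{pool}~$P$.
We put $\SW(\alloc)=\sum_iu_i(A_i)$ and write $\OPT$ for its maximum over all allocations of the instance.

\paragraph{Fairness Notions}
The four notions can be stated together.

\begin{definition}[EFM, EFXM, EF1, EFX]
An allocation is \emph{EFM} if, whenever $u_i(A_i)<u_i(A_j)$, we have $\x_j=\mathbf 0$ and $u_i(A_i)\ge u_i(M_j\setminus\{g\})$ for some $g\in M_j$.
It is \emph{EFXM} if the same holds with ``every'' in place of ``some''.
When $D=\emptyset$, these notions are called \emph{EF1} and \emph{EFX}, respectively.
\end{definition}

\subsection{Price of Fairness}

\begin{definition}[Price of Fairness]
Fix $n$ and a class of utilities.
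The \emph{price} of a fairness notion $F$ is the supremum of
\[
\frac{\OPT}{\sup\{\SW(\alloc):\alloc\text{ satisfies }F\}}
\]
over the instances in the class with $\OPT>0$.
For EF1 and EFX, only instances with $D=\emptyset$ count.
\end{definition}

\paragraph{From Indivisible to Mixed Goods}
Upper bounds transfer from EFX to EFXM by the discretization argument of \citet[Theorem~4.1]{LLLTT24}.
We include it because we need it to be lossless.
For an additive instance $I$, let $I^\ell$ be obtained by cutting each divisible good into $\ell$ equal indivisible pieces.
This changes neither the agents' total values nor $\OPT=\sum_{g\in M\cup D}\max_iu_i(g)$.

\begin{lemma}\label{lem:limit}
Let $I$ be an additive instance.
If every $I^\ell$ has an EFX allocation of welfare at least $W$, then $I$ has an EFXM allocation of welfare at least~$W$.
Consequently, for each $n$ and for scaled or unscaled additive utilities,
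\[
\text{price of EF1}\ \le\ \text{price of EFM}\ \le\ \text{price of EFXM}\ =\ \text{price of EFX}.
\]
\end{lemma}

\begin{proof}
View the given allocation of $I^\ell$ as an allocation of $I$ with bundles $A_i^\ell=(M_i^\ell,\x_i^\ell)$.
Pass to a subsequence along which each $M_i^\ell$ is a fixed set $M_i$ and each $\x_i^\ell$ converges to some $\x_i$.
The bundles $A_i=(M_i,\x_i)$ form an allocation of welfare at least~$W$.

Fix agents $i$ and $j$.
For every $g\in M_j$, EFX gives $u_i(A_i^\ell)\ge u_i(M_j\setminus\{g\})$, and this persists in the limit.
That settles the case $\x_j=\mathbf 0$.
If $\x_j\neq\mathbf 0$, then $A_j^\ell$ eventually contains a piece of a divisible good.
Deleting that piece shows $u_i(A_i^\ell)\ge u_i(A_j^\ell)-u_i(D)/\ell$, so $u_i(A_i)\ge u_i(A_j)$.

It follows that the price of EFXM is at most that of EFX.
The other inequalities hold because EFXM implies EFM and because $D=\emptyset$ is a special case of the mixed setting.
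\end{proof}

\section{Scaled Utilities}

We first treat the two stronger notions.
The bounds for EFM and EF1 then follow from simpler versions of the same construction.

\subsection{Price of EFX / EFXM}

\begin{theorem}\label{thm:scaled}
For $n\ge2$ agents with scaled additive utilities, the prices of EFX and EFXM are equal and lie between
\[
\frac{\sqrt n}{2}+1-O\Bigl(\frac1{\sqrt n}\Bigr)
\qquad\text{and}\qquad
\rho_n=\frac{\sqrt n}{2}+1+\frac1{2\sqrt n}.
\]
Both bounds also hold for the price of EFX with scaled subadditive utilities.
\end{theorem}

The upper bound has to protect two kinds of agents at once.
Those who contribute much to $\OPT$ must keep enough of their contribution, while the rest must still collect a total utility close to~$1$.
To decide between competing claims on a bundle, we split each agent's utility into a \emph{level} $t_i$ and a fictitious \emph{payment} $p_i$.
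Levels never decrease during the algorithm, although utilities may.

Let $D=\emptyset$ and fix $\eps>0$.
A \emph{state} is a triple $(\alloc,t,p)$, where $\alloc$ is an allocation and $t,p\in\mathbb R_{\ge0}^n$, such that for all $i,j\in N$:
\begin{enumerate}
\item[(a)] $u_i(A_i)=t_i+p_i$;
\item[(b)] $u_i(A_j)\le t_i+p_j+\eps$;
\item[(c)] $u_i(S)\le t_i$ for every proper subset $S$ of $A_j$.
\end{enumerate}
By (a) and (c), the allocation of any state is exactly EFX, regardless of~$\eps$.
The \emph{empty state} has empty bundles and $t=p=\mathbf 0$.
A set $S$ is \emph{demanded} if $u_i(S)>t_i$ for some agent~$i$.
Algorithm~\ref{alg:auction} repeatedly sells a minimal demanded set, taken from one of several prescribed \emph{regions}.

\begin{algorithm}[t]
\caption{Auction of Minimal Demanded Sets}
\label{alg:auction}
\DontPrintSemicolon
\KwIn{A state $(\alloc,t,p)$ and a family of disjoint subsets of $M$, called regions.}
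\While{$P\cap X$ is demanded for some region $X$}{
Choose an inclusion-minimal demanded set $S\subseteq P\cap X$.\;
Choose $j$ maximizing $u_j(S)-t_j$, and let $\gamma>0$ be this maximum.\;
Return $A_j$ to the pool and set $A_j\gets S$.\;
$t_j\gets t_j+\min\{\gamma,\eps\}$ and $p_j\gets\gamma-\min\{\gamma,\eps\}$.\;
}
\Return{$(\alloc,t,p)$}
\end{algorithm}

\begin{lemma}\label{lem:auction}
For subadditive utilities, scaled or not, Algorithm~\ref{alg:auction} terminates, never lowers a level, and returns a state in which $u_i(P\cap X)\le t_i$ for every agent $i$ and region~$X$.
If the only region is $M$, the returned state satisfies
\begin{equation}\label{eq:global}
u_i(M)\le(n+1)t_i+\sum_{j\in N}p_j+n\eps\qquad\text{for all }i\in N.
\end{equation}
\end{lemma}

\begin{proof}
Consider an iteration that assigns $S$ to~$j$.
Levels do not decrease, so (b) and (c) remain true for all unchanged bundles.
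The new value of $t_j+p_j$ is the old level of $j$ plus $\gamma$, which is $u_j(S)$.
This gives~(a).
By the choice of $j$, each agent $i$ values $S$ at most at her old level plus $\gamma$, and $\gamma\le p_j+\eps$ after the update.
This gives (b) for the new bundle.
No proper subset of $S$ was demanded, which gives~(c).

Each iteration either raises some $t_j$ by $\eps$, or strictly raises it to one of the finitely many values $u_j(S)$.
Since $t_j\le u_j(M)$ by (a), both events occur only finitely often.
The bound on $u_i(P\cap X)$ is the stopping condition.
Finally, \eqref{eq:global} follows from that bound, from (b), and from $u_i(M)\le u_i(P)+\sum_ju_i(A_j)$.
\end{proof}

We run the auction twice, first inside the bundles of an optimal allocation and then without restriction.
The better of the two outcomes has the required welfare.

\begin{proposition}\label{prop:upper}
Every instance with indivisible goods and scaled subadditive utilities has an EFX allocation of welfare at least $\OPT/\rho_n$.
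\end{proposition}

\begin{proof}
Let $(O_1,\dots,O_n)$ be an optimal allocation.
Run Algorithm~\ref{alg:auction} from the empty state with regions $O_1,\dots,O_n$, and call the result $(\alloc,t,p)$.
Run it again from this state with the single region $M$, and call the result $(\alloc',t',p')$.
Write $\Pi=\sum_jp_j$ and $\Pi'=\sum_jp'_j$.

Put $\beta=1/(2\sqrt n)$ and $\rho=\rho_n$.
Then
\begin{equation}\label{eq:parameters}
\rho=1+(n+1)\beta\qquad\text{and}\qquad4\beta\rho=(1+2\beta)^2.
\end{equation}
Using the levels after the first run, define
\[
H=\{i\in N:t_i>\beta\},\qquad T=\sum_{i\in H}t_i,\qquad\lambda=\frac{n-|H|}{n+1}\in[0,1).
\]

\paragraph{The first run}
Each nonempty bundle of $\alloc$ lies in exactly one region.
Let $J_i=\{j:\emptyset\ne A_j\subseteq O_i\}$ and $n_i=|J_i|$.
The sets $J_i$ are disjoint, so $\sum_in_i\le n$.
The region $O_i$ is the union of $P\cap O_i$ and the bundles $A_j$ with $j\in J_i$.
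Subadditivity, Lemma~\ref{lem:auction} and (b) give
\[
u_i(O_i)\le(n_i+1)t_i+\sum_{j\in J_i}(p_j+\eps).
\]
Since also $u_i(O_i)\le1$, we may replace $(n_i+1)t_i$ here by $y_i:=\min\{1,(n_i+1)t_i\}$.
Summing over $i$ yields
\begin{equation}\label{eq:opt}
\OPT\le\sum_{i\in N}y_i+\Pi+n\eps.
\end{equation}

For $i\notin H$ we have
\begin{equation}\label{eq:light}
y_i\le t_i+\beta n_i.
\end{equation}
For $i\in H$, the AM--GM inequality and \eqref{eq:parameters} give $\rho t_i+\beta/t_i\ge2\sqrt{\beta\rho}=1+2\beta$.
As $0<\beta/t_i<1$, we obtain
\begin{equation}\label{eq:heavy}
y_i\le\frac{\beta}{t_i}\cdot(n_i+1)t_i+\Bigl(1-\frac{\beta}{t_i}\Bigr)\cdot1
\le\beta(n_i+1)+\rho t_i-2\beta
=\rho t_i+\beta(n_i-1).
\end{equation}
Substitute \eqref{eq:light} and \eqref{eq:heavy} into \eqref{eq:opt}.
Since $\SW(\alloc)=\sum_it_i+\Pi$ and $\beta(n-|H|)=(\rho-1)\lambda$,
\begin{equation}\label{eq:first}
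\begin{split}
\OPT&\le\SW(\alloc)+(\rho-1)T+\beta(n-|H|)+n\eps\\
&=\SW(\alloc)+(\rho-1)(T+\lambda)+n\eps.
\end{split}
\end{equation}

\paragraph{The second run}
For $i\in H$ we use $t'_i\ge t_i$.
For $i\notin H$ we use $t'_i\ge(1-\Pi'-n\eps)/(n+1)$, which is \eqref{eq:global}.
Hence
\begin{equation}\label{eq:second}
\SW(\alloc')=\sum_it'_i+\Pi'\ge T+\lambda(1-\Pi'-n\eps)+\Pi'\ge T+\lambda-n\eps.
\end{equation}

Let $W$ be the largest welfare of an EFX allocation.
Both $\alloc$ and $\alloc'$ are EFX, so \eqref{eq:first} and \eqref{eq:second} imply
\[
\OPT\le\SW(\alloc)+(\rho-1)\SW(\alloc')+\rho n\eps\le\rho W+\rho n\eps.
\]
As $W$ does not depend on $\eps$, letting $\eps\to0$ gives $\OPT\le\rho W$.
\end{proof}

We turn to the lower bound, starting with notation that will also serve in Section~\ref{sec:weaker}.

\paragraph{Common Goods}
Assume $n\ge9$, and put $s=\sqrt n$, $k=\lfloor s\rfloor$ and $\delta=s-k$.
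Agents $1,\dots,k$ are \emph{special} and the others are \emph{ordinary}.
Take a set $C$ of $n-1$ indivisible \emph{common} goods.
Partition it into $C_1,\dots,C_k$ with sizes $r_1,\dots,r_k$ that differ by at most one.
Since $k\le n-1<k(k+2)$, we have $1\le r_i\le k+2$.
Uniformly for $z\in[0,1]$,
\begin{equation}\label{eq:R}
R(z):=\sum_{i=1}^k\frac1{r_i+z}=1-\frac{2\delta+z}{s}+O(s^{-2}).
\end{equation}
To verify this, write $r_i+z=s+\xi_i$.
Then $\xi_i=O(1)$ and $\sum_i\xi_i=n-1+kz-ks=(\delta+z)s+O(1)$.
Summing $1/(s+\xi_i)=1/s-\xi_i/s^2+O(s^{-3})$ over $i\le k$ gives~\eqref{eq:R}.
Each of our ratios will have the following form, for some $c\in\{0,1,2\}$:
\begin{equation}\label{eq:ratio}
\frac{s+1-\delta+O(s^{-1})}{2-(2\delta+c)/s+O(s^{-2})}=\frac s2+\frac12+\frac c4+O(s^{-1}).
\end{equation}

\paragraph{Perturbation}
We describe an instance by scaled additive \emph{base utilities} $b_i$ and one nonnegative additive function~$w$.
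The actual utilities are
\[
u_i=\frac{b_i+\eta w}{1+\eta\,w(M\cup D)}
\]
for a small $\eta>0$, so they are additive and scaled.
As $\eta\to0$, the welfare of an allocation tends to its \emph{base welfare} $\sum_ib_i(A_i)$, uniformly over allocations.
We may therefore test fairness with the $u_i$, for all sufficiently small $\eta$, and compute the ratio with the~$b_i$.

\medskip
In the next construction every agent has private goods that are together worth almost as much to her as one of her favorite common goods.
Exact ties among certain marked goods prevent everyone from enjoying both.

\begin{proposition}\label{prop:lower}
For scaled additive utilities, the price of EFX is at least $\sqrt n/2+1-O(1/\sqrt n)$.
\end{proposition}

\begin{proof}
For each $i\le k$, \emph{mark} one good $c_i\in C_i$.
For ordinary agents $i$, set $C_i=C$ and $r_i=n-1$.
Fix an integer $\ell\ge1$.
Besides $C$, the instance has a set $Q_i$ of $\ell$ indivisible \emph{crumbs} for each $i\in N$.
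Let
\[
\varphi=1-\frac{k+3}{n-1}\in(0,1),\qquad\alpha_i=\frac1{r_i+\varphi},\qquad\alpha=\frac1{n-1+\varphi}.
\]
Thus $\alpha_i=\alpha$ for ordinary agents.
For special agents, $r_i+\varphi\le k+3$ implies
\begin{equation}\label{eq:loss}
(1-\varphi)\alpha_i\ge\frac1{n-1}\ge\alpha.
\end{equation}
Define
\[
b_i(g)=\begin{cases}\alpha_i&\text{if }g\in C_i,\\ \varphi\alpha_i/\ell&\text{if }g\in Q_i,\\0&\text{otherwise,}\end{cases}
\qquad
w(g)=\begin{cases}2&\text{if $g$ is an unmarked common good},\\1&\text{otherwise.}\end{cases}
\]
For small $\eta$, all goods have positive value to all agents, and the following hold.
\begin{enumerate}
\item[(i)] Each agent $i$ strictly prefers any one good of $C_i$ to the set of all crumbs.
\item[(ii)] If $i\le k$ and $h\ne i$, then $u_h(c_i)\le u_h(g)$ for all $g\in C$, with strict inequality if $g$ is unmarked.
\end{enumerate}
Here (i) follows from $\varphi<1$.
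For (ii), note that $c_i$ minimizes both $b_h$ and $w$ over $C$, and that $w$ is larger on unmarked goods.

Fix an EFX allocation $\alloc$, and let $Z$ be the set of agents with no common good.

\paragraph{An agent with low utility}
We claim that some agent $h$ satisfies
\begin{equation}\label{eq:blocker}
u_h(A_h)\le u_h(g)\text{ for all }g\in C,\text{ with strict inequality if $g$ is unmarked.}
\end{equation}
If $Z$ contains an ordinary agent, she qualifies by~(i).
Otherwise all agents in $Z$ are special.
Each of the $n-|Z|$ agents outside $Z$ holds a common good, but only $n-1-|Z|$ common goods lie outside $\{c_i:i\in Z\}$.
Hence some $h\notin Z$ holds $c_i$ for some $i\in Z$.
By (i), agent $i$ strictly prefers $c_i$ to her own bundle, so EFX forces $A_h=\{c_i\}$.
Now \eqref{eq:blocker} follows from~(ii).

\paragraph{The possible bundles}
Consider a bundle that contains a common good $g$ and some other good $g'$.
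By EFX, agent $h$ values this bundle without $g'$ at most at $u_h(A_h)$.
Since all values are positive, \eqref{eq:blocker} then shows that $g$ is marked and that there is no third good.
So every bundle meeting $C$ consists of one common good, of one marked good and one crumb, or of two marked goods.

Let $q$ be the number of bundles of the last kind.
If $Z$ contains an ordinary agent, then $q=0$ by (i) and EFX.
Otherwise, counting common goods gives $n-|Z|+q\le n-1$.
In both cases $q$ is at most the number of special agents in~$Z$.

\paragraph{The welfare}
At most $q$ ordinary agents hold two common goods, and each of them has base utility $2\alpha$.
Every other agent $i$ has base utility at most $(1+1/\ell)\alpha_i$.
This includes a special agent with two marked goods, since at most one of them lies in~$C_i$.
Moreover, a special agent $i\in Z$ has base utility at most $\varphi\alpha_i\le\alpha_i-\alpha$ by~\eqref{eq:loss}.
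These deficits cancel the excess of at most $q\alpha$, so the base welfare of $\alloc$ is at most
\[
(1+1/\ell)\sum_{i\in N}\alpha_i=(1+1/\ell)\bigl(R(\varphi)+(n-k)\alpha\bigr).
\]
Giving $C_i\cup Q_i$ to each special agent and $Q_i$ to each ordinary agent yields base welfare $k+(n-k)\varphi\alpha$.
Letting $\eta\to0$ and then $\ell\to\infty$, we see that the price of EFX is at least
\[
\frac{k+(n-k)\varphi\alpha}{R(\varphi)+(n-k)\alpha}.
\]
We have $\varphi=1-O(s^{-1})$ and $(n-k)\alpha=1-1/s+O(s^{-2})$.
By \eqref{eq:R}, this ratio has the form \eqref{eq:ratio} with $c=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaled}]
Additive utilities are subadditive, so Propositions~\ref{prop:upper} and~\ref{prop:lower} give both bounds on the price of EFX for both classes.
Lemma~\ref{lem:limit} gives the statement about EFXM.
\end{proof}

\subsection{Price of EFM / EF1}\label{sec:weaker}

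\begin{theorem}\label{thm:weaker}
For $n\ge2$ agents with scaled additive utilities, the prices of EFM and EF1 are at most $\rho_n$.
They are at least $\sqrt n/2+3/4-O(1/\sqrt n)$ and $\sqrt n/2+1/2-O(1/\sqrt n)$, respectively.
The bounds for EF1 also hold for scaled subadditive utilities.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:scaled}, as EFXM implies EFM and EFX implies EF1.
In both lower-bound instances, special agent $i$ has base value $1/r_i$ for each good of $C_i$ and zero for everything else.

\medskip\noindent\emph{EFM:}
Take $\varphi$ and $\alpha$ as in Proposition~\ref{prop:lower}, and add to $C$ a divisible good $d_j$ for each ordinary agent~$j$.
Her base value is $\alpha$ for each common good, $\varphi\alpha$ for $d_j$, and zero for the other divisible goods.
Let $w$ be $1$ on each common good and $0$ on each divisible good.
Every agent then strictly prefers any common good to all divisible goods together.

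In any allocation some agent has no common good, and she envies every bundle that contains one.
EFM therefore forces each such bundle to consist of one common good and nothing else.
So an EFM allocation has base welfare at most $R(0)+(n-k)\alpha$, whereas $k+(n-k)\varphi\alpha$ is attainable without fairness.
The ratio has the form \eqref{eq:ratio} with $c=1$.

\medskip\noindent\emph{EF1:}
Add to $C$ one indivisible good, on which every ordinary agent places her entire base value.
Let $w$ be $1$ on every good.
There are $n$ goods, all of positive value to everyone.
If one agent had two of them, another would have none, and EF1 would fail.
So an EF1 allocation has base welfare at most $R(0)+1$, whereas $k+1$ is attainable.
The ratio has the form \eqref{eq:ratio} with $c=0$.
\end{proof}

\section{Unscaled Utilities}

Without scaling, the prices can be determined exactly for every number of agents.

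\begin{theorem}\label{thm:unscaled}
For $n\ge2$ agents with unscaled additive utilities, the prices of EFX, EFM and EFXM are exactly~$n$.
For unscaled subadditive utilities, the prices of EFX and EF1 are exactly~$n$.
\end{theorem}

The upper bound holds agent by agent.
We modify the set-growing procedure of \citet{BS24} so that an agent refuses every set that falls short of her target.
While she is waiting, at most $n-1$ bundles are in use.

\begin{lemma}\label{lem:pointwise}
For indivisible goods with subadditive utilities and any allocation $(O_1,\dots,O_n)$, there is an EFX allocation $\alloc$ with $u_i(A_i)\ge u_i(O_i)/n$ for all $i\in N$.
\end{lemma}

\begin{proof}
Let $\theta_i=u_i(O_i)/n$.
Say that agent $i$ \emph{wants} a set $S$ if $u_i(S)>u_i(A_i)$ and $u_i(S)\ge\theta_i$.
Start with empty bundles.
As long as some $P\cap O_h$ contains a set that someone wants, choose an inclusion-minimal such set $S\subseteq P\cap O_h$.
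Give it to $h$ if she wants it, and otherwise to any agent who does.
The recipient returns her old bundle to the pool.

Each step strictly raises the recipient's utility and leaves the other utilities unchanged.
Hence the process ends, and an agent who does not want a set at some time never wants it later.
The final allocation therefore has two properties.
\begin{enumerate}
\item[(i)] Nobody wants a proper subset of a bundle, by minimality.
\item[(ii)] Agent $h$ wants neither $P\cap O_h$ nor any bundle contained in $O_h$.
Indeed, when such a bundle was assigned, either she did not want it, or she received it and so stopped wanting it.
\end{enumerate}

Suppose that $u_h(A_h)<\theta_h$ for some~$h$.
Then $h$ never received a set, so $A_h=\emptyset$, and she wants every set worth at least $\theta_h>0$ to her.
The set $O_h$ is the union of $P\cap O_h$ and at most $n-1$ bundles.
By (ii), each of these parts is worth less than $\theta_h$ to her.
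Subadditivity gives $u_h(O_h)<n\theta_h$, a contradiction.

Thus $u_i(A_i)\ge\theta_i$ for all~$i$.
In particular, every agent wants each set that she strictly prefers to her bundle, and so (i) implies EFX.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unscaled}]
\emph{Upper bound:}
Applying Lemma~\ref{lem:pointwise} to an optimal allocation bounds the prices of EFX and EF1 by $n$ for subadditive utilities.
For additive utilities, Lemma~\ref{lem:limit} extends the bound to EFM and EFXM.

\medskip\noindent\emph{Lower bound:}
We recall the example used by \citet{BBS20} and \citet{BLLST22}.
There are $n$ indivisible goods, each worth $1$ to agent~$1$ and $\eta\in(0,1)$ to everyone else.
Then $\OPT=n$.
An EF1 allocation gives each agent at most one good, so its welfare is at most $1+(n-1)\eta$.
On this instance each of the four notions implies EF1, and letting $\eta\to0$ finishes the proof.
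\end{proof}

\citet[Lemma~4.3]{LLLTT24} derive their unscaled bound from an absolute guarantee, namely an EFXM allocation of welfare at least $\frac1{2n+1}\sum_iu_i(M\cup D)$.
The auction improves this as well.

\begin{proposition}
Every additive instance has an EFXM allocation of welfare at least $\frac1{n+1}\sum_iu_i(M\cup D)$.
The same holds for EFX with indivisible goods and subadditive utilities.
\end{proposition}

\begin{proof}
If $D=\emptyset$, run Algorithm~\ref{alg:auction} from the empty state with the single region~$M$.
Summing \eqref{eq:global} over the agents gives
\[
\sum_iu_i(M)\le(n+1)\sum_it_i+n\sum_jp_j+n^2\eps\le(n+1)W+n^2\eps,
\]
where $W$ is the largest welfare of an EFX allocation.
Now let $\eps\to0$.
The case of mixed goods follows from Lemma~\ref{lem:limit}.
\end{proof}

\section{Conclusion and Future Work}

With additive utilities and partial allocations, the prices of EFX and EFXM are $\sqrt n/2+1\pm O(1/\sqrt n)$ in the scaled case and exactly $n$ in the unscaled case.
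For EFX, both statements extend to subadditive utilities.
Two questions remain.

\paragraph{The Constant Terms for EFM and EF1}
For scaled additive utilities, the excess of the price over $\sqrt n/2$ lies, up to $o(1)$, in $[3/4,1]$ for EFM and in $[1/2,1]$ for EF1.
The proof of Proposition~\ref{prop:lower} uses EFX to exclude most bundles with two common goods, which the weaker notions can permit.
Is either price smaller than that of EFX by a positive constant for all large~$n$?

\paragraph{Exact Values for Few Agents}
The bound $\rho_n$ is not exact for every~$n$: for two agents with scaled additive utilities, the price of EFX is $3/2$~\citep{BLMS21}.
Our upper bound allows for $n$ contested bundles, while our construction has $n-1$ common goods.
Closing this gap may be a step towards an exact formula.

\begin{thebibliography}{99}
\small

\bibitem[Akrami et~al.(2026)]{AMMMSSW26}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki, and C.~Weidenbach.
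EFX need not exist. arXiv:2604.18216, 2026.

\bibitem[Barman et~al.(2020)]{BBS20}
S.~Barman, U.~Bhaskar, and N.~Shah.
Optimal bounds on the price of fairness for indivisible goods. In \emph{WINE}, 2020.

\bibitem[Barman and Suzuki(2024)]{BS24}
S.~Barman and M.~Suzuki.
Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461, 2024.

\bibitem[Bei et~al.(2021a)]{BLLLL21}
X.~Bei, Z.~Li, J.~Liu, S.~Liu, and X.~Lu.
Fair division of mixed divisible and indivisible goods. \emph{Artificial Intelligence}, 293, 2021.

\bibitem[Bei et~al.(2021b)]{BLMS21}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong.
The price of fairness for indivisible goods. \emph{Theory of Computing Systems}, 65(7), 2021.

\bibitem[Bertsekas(1988)]{Bertsekas88}
D.~P. Bertsekas.
The auction algorithm: A distributed relaxation method for the assignment problem. \emph{Annals of Operations Research}, 14, 1988.

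\bibitem[Bertsimas et~al.(2011)]{BFT11}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
The price of fairness. \emph{Operations Research}, 59(1), 2011.

\bibitem[Bu et~al.(2022)]{BLLST22}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao.
On the complexity of maximizing social welfare within fair allocations of indivisible goods. arXiv:2205.14296, 2022.
Later titled \emph{Approximability landscape of welfare maximization within fair allocations}.

\bibitem[Budish(2011)]{Budish11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem[Caragiannis et~al.(2012)]{CKKK12}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou.
The efficiency of fair division. \emph{Theory of Computing Systems}, 50(4), 2012.

\bibitem[Caragiannis et~al.(2019a)]{CGH19}
I.~Caragiannis, N.~Gravin, and X.~Huang.
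Envy-freeness up to any item with high Nash welfare: The virtue of donating items. In \emph{EC}, 2019.

\bibitem[Caragiannis et~al.(2019b)]{CKMPSW19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[Celine and Suksompong(2026)]{CS26}
K.~F. Celine and W.~Suksompong.
Optimizing the envy cycle elimination algorithm. arXiv:2606.02233, 2026.

\bibitem[Chaudhury et~al.(2021)]{CKMS21}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa.
A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem[Demange et~al.(1986)]{DGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
Multi-item auctions. \emph{Journal of Political Economy}, 94(4), 1986.

\bibitem[Halpern and Shah(2019)]{HS19}
D.~Halpern and N.~Shah.
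Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem[Kyropoulou and Voudouris(2025)]{KV25}
M.~Kyropoulou and A.~A. Voudouris.
The price of EF1 for few agents with additive ternary valuations. arXiv:2508.09869, 2025.

\bibitem[Li et~al.(2024)]{LLLTT24}
Z.~Li, S.~Liu, X.~Lu, B.~Tao, and Y.~Tao.
A complete landscape for the price of envy-freeness. arXiv:2401.01516, 2024.

\bibitem[Lim et~al.(2026)]{LNT26}
E.~Lim, T.~Y. Neoh, and N.~Teh.
The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849, 2026.

\bibitem[Lipton et~al.(2004)]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Nishimura and Sumita(2023)]{NS23}
K.~Nishimura and H.~Sumita.
Envy-freeness and maximum Nash welfare for mixed divisible and indivisible goods. arXiv preprint, 2023.

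\bibitem[Plaut and Roughgarden(2020)]{PR20}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020.

\end{thebibliography}
\end{document}
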